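# Concave likelihoods for conditional copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null theory of the generalized likelihood ratio test for conditional copulas assumes a link function under which the log copula density is strictly concave in the parameter. We ask which copula families have such a link and show that none of the standard ones does. We then require concavity only after averaging against an arbitrary copula. Our main result is that the Frank family has this property, and we identify the least favourable copula. It follows that every copula other than the two Fréchet bounds has exactly one best Frank approximation, and that the Frank pseudo-likelihood is strictly concave for every set of at least 100 untied observations. The Wilks phenomenon is established for the Frank model and, after a rescaling, for covariate-free copulas outside that model. The Plackett family behaves differently: its expected log-likelihood can have two global maxima.

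## 1 Introduction

A conditional copula describes how the dependence between two responses changes with a covariate $X$. Let $U$ and $V$ be the responses after transformation by their conditional distribution functions, and let $C_x$ be the law of $(U,V)$ given $X=x$. Acar, Craiu and Yao (2011) take $C_x$ in a family with densities $c(u,v;\theta)$, indexed by an open interval $\Theta$, and set
$$\theta(x)=g^{-1}\{\eta(x)\}.$$
The link $g$ is a homeomorphism of $\Theta$ onto $\mathbb R$, and the calibration function $\eta$ is estimated by local likelihood. To test whether $\eta$ is constant or linear, Acar, Craiu and Yao (2012) use the generalized likelihood ratio test (GLRT) of Fan, Zhang and Zhang (2001), for which they derive a chi-square approximation.

Write $\ell(t,u,v)=\ln c\{u,v;g^{-1}(t)\}$ and $\ell_j=\partial^j\ell/\partial t^j$. Their condition (C7) requires
$$\ell_2(t,u,v)<0\qquad\text{for all }t\in\mathbb R\text{ and }u,v\in(0,1).\tag{1}$$
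Such a condition is customary for generalized linear models (Fan, Heckman and Wand, 1995), where the canonical link guarantees it. This suggests a question: *does a copula family have a link that makes its likelihood concave?*

The answer matters beyond the GLRT. Inference under a misspecified family concerns the maximizer of the expected log-likelihood (White, 1982; Chen and Fan, 2005), whose uniqueness is normally assumed. The uniform theory of Muia (2026) for conditional copulas also assumes, in its condition (R7), a unique maximizer in a compact set and a negative definite expected Hessian. For the Frank family without covariates, Pham, Huynh and Pal (2025, Remark 2.1) report that the sample score appears to be decreasing, which would make the estimator unique, but that they could not prove it.

We show that (1) fails for all the usual families under every link. In particular, the theorem of Acar et al. (2012) does not cover the Frank and Clayton models to which it is applied. However, (1) ignores the fact that copula data have uniform margins. Our main contribution is a sharp inequality showing that uniform margins alone force the Frank log-likelihood to be concave, whatever the dependence.

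Section 2 states this result and its consequences for estimation and testing. Section 3 gives two examples, one of them a family for which no link works even on average. Section 4 concludes, and all proofs are in the Appendix.

## 2 Concave links for copula families

We write $M$ and $W$ for the comonotone and countermonotone copulas, and $\Pi$ for independence. Copulas are identified with measures on $[0,1]^2$ and may be singular.

### 2.1 Pointwise concavity

The obstruction to (1) depends only on the two ends of the family, so changing the link cannot remove it.

**Theorem 1.** *Suppose that the densities of the family are positive and continuous on $(0,1)^2$, and that the family has weak limits $C_-$ and $C_+$ at the two ends of $\Theta$. If (1) holds for some link, then the supports of $C_-$ and $C_+$ have no common point in $(0,1)^2$.*

The limits are $W$ and $M$ for the Gaussian, Student, Frank and Plackett families. They are $\Pi$ and $M$ for the Clayton ($\theta>0$), Gumbel and Joe families, and they have full support for the Farlie–Gumbel–Morgenstern and Ali–Mikhail–Haq families. In every case both supports contain $(1/2,1/2)$, so (1) is impossible. The condition itself is consistent: the copula densities proportional to $\exp\{t\cos2\pi(u-v)\}$ satisfy it.

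### 2.2 Concavity under uniform margins

For a copula $C$, put
$$L_C(t)=\int\ell(t,u,v)\,dC(u,v).$$
We call $g$ a *concave link* if $L_C$ is strictly concave for every copula $C$.

An easy case arises when $\ell(t,u,v)$ equals $t\,\phi(u,v)$ plus terms involving $u$ or $v$ alone, because then $L_C''$ does not depend on $C$. These are the minimum information copulas (Meeuwissen and Bedford, 1997; Sei and Yano, 2024). They include the Gaussian family, with $t=\rho/(1-\rho^2)$. For other families, maximizing $L_C''(t)$ over $C$ is an optimal transport problem with cost $\ell_2(t,\cdot,\cdot)$.

We solve this problem for the Frank family,
$$c(u,v;\theta)=\frac{\theta(1-e^{-\theta})e^{-\theta(u+v)}}{\{1-e^{-\theta}-(1-e^{-\theta u})(1-e^{-\theta v})\}^2},\qquad c(u,v;0)=1.$$
Until Section 3.2, $\ell$ refers to this family with the identity link. Expansion at $\theta=0$ gives
$$\ell_1(0,u,v)=\tfrac12(2u-1)(2v-1),\qquad \ell_2(0,u,v)=2u(1-u)v(1-v)-\tfrac1{12},\tag{2}$$
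so $\ell_2$ takes both signs. Define $a_\theta(u)=\ell_2(|\theta|,u,u)$.

**Theorem 2.** *For all $\theta\in\mathbb R$ and $u,v\in[0,1]$,*
$$\ell_2(\theta,u,v)\le\tfrac12\{a_\theta(u)+a_\theta(v)\}.\tag{3}$$
*Moreover,*
$$\max_C L_C''(\theta)=\int_0^1a_\theta(u)\,du\le-\frac1{15(12+\theta^2)},\tag{4}$$
*where the maximum over all copulas is attained by $M$ if $\theta\ge0$ and by $W$ if $\theta\le0$. Thus the identity is a concave link. If $C\notin\{M,W\}$, then $L_C$ has exactly one stationary point $\theta(C)$, which is its global maximizer. The functions $L_M$ and $L_W$ have no stationary point.*

Inequality (3) says that $a_\theta/2$ is an optimal Kantorovich potential for the transport problem. Since it holds pointwise, it also applies to data whose margins are only nearly uniform. This includes the rank-based pseudo-likelihood of Genest, Ghoudi and Rivest (1995).

**Theorem 3.** *(i) Let $n\ge100$ and let $\pi$ be any permutation of $\{1,\dots,n\}$. Then*
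$$\theta\mapsto\sum_{i=1}^n\ell\Big(\theta,\frac i{n+1},\frac{\pi(i)}{n+1}\Big)$$
*has a negative second derivative on $\mathbb R$. It has a unique maximizer unless $\pi$ is increasing or decreasing.*

*(ii) There is an absolute constant $c>0$ with the following property. For a random sample of size $n$ from any copula, $\sum_i\ell_2(\theta,U_i,V_i)<0$ for all $\theta\in\mathbb R$ with probability at least $1-4e^{-cn}$.*

Part (i) is deterministic, so it holds for serially dependent data and for ranks of residuals. The number 100 is not optimized. Some restriction on $n$ is needed, since by (2) the second derivative at zero equals $1/64$ when $n=3$ and $\pi$ is the identity.

Part (ii) answers the question of Pham et al. (2025), and its exceptional event cannot be removed. If $v\ne1/2$ is close to $1/2$, then $\ell(\cdot,1/2,v)$ is even, has a strict local minimum at zero, and tends to $-\infty$. Any sample lying close enough to $(1/2,v)$ therefore has a likelihood with at least two local maxima.

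### 2.3 Asymptotic distribution of the GLRT statistic

Let $(X_i,U_i,V_i)$, $i=1,\dots,n$, be a random sample with arbitrary conditional copulas $C_x\notin\{M,W\}$, $x\in\mathcal X$. By Theorem 2, the calibration function
$$\eta(x)=\theta(C_x)$$
is well defined without any model, and it is the usual one when the Frank model holds. Fix $p\in\{0,1\}$, and let $H_0$ state that $\eta$ is a polynomial of degree at most $p$.

Put $z(t)=1$ if $p=0$ and $z(t)=(1,t)^T$ if $p=1$. With $z_i=z\{(X_i-x)/h\}$ and $K_h=K(\cdot/h)/h$, let $\hat\eta_h(x)$ be the first coordinate of the maximizer, over all of $\mathbb R^{p+1}$, of
$$\mathcal L(\beta,x)=\frac1n\sum_{i=1}^n\ell(\beta^Tz_i,U_i,V_i)K_h(X_i-x).$$
If $\tilde\eta$ is the maximum likelihood fit under $H_0$, the statistic of Acar et al. (2012) is
$$\lambda_n(h)=\sum_{i=1}^n\big[\ell\{\hat\eta_h(X_i),U_i,V_i\}-\ell\{\tilde\eta(X_i),U_i,V_i\}\big].$$
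Define
$$\sigma^2(x)=-E[\ell_2\{\eta(x),U,V\}\mid X=x],\qquad\tau^2(x)=E[\ell_1^2\{\eta(x),U,V\}\mid X=x].$$
By (4), $\sigma^2$ is positive. With $\kappa=\tau^2/\sigma^2$ and $\bar K=K-\frac12K*K$, set
$$\mu_n=\frac{\bar K(0)}h\int_{\mathcal X}\kappa,\qquad\nu_n=\frac2h\int\bar K^2\int_{\mathcal X}\kappa^2,\qquad r_K=\frac{\bar K(0)}{\int\bar K^2}.$$

**Theorem 4.** *Suppose that $H_0$ and conditions (A1)–(A4) of the Appendix hold. With probability tending to one, the maximizers above exist and are unique for all $x\in\mathcal X$. Furthermore,*
$$\nu_n^{-1/2}\{\lambda_n(h)-\mu_n\}\xrightarrow{\mathcal L}N(0,1).\tag{5}$$
*Suppose in addition that the Frank model holds, or that $C_x$ does not depend on $x$. Let*
$$\hat\kappa=-\sum_i\ell_1^2\{\tilde\eta(X_i),U_i,V_i\}\Big/\sum_i\ell_2\{\tilde\eta(X_i),U_i,V_i\}.$$
*Then the test that refers $r_K\lambda_n(h)/\hat\kappa$ to the chi-square law with $r_K\bar K(0)|\mathcal X|/h$ degrees of freedom has asymptotically its nominal level.*

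Under the Frank model $\kappa\equiv1$, and $\hat\kappa$ can be omitted. Theorem 4 then proves the null approximation of Acar et al. (2012) for the family used in their data analyses. Our bandwidth condition, $nh^2/\ln^3n\to\infty$, is stronger than their $nh^{3/2}\to\infty$, but it allows $h\asymp n^{-1/5}$.

The factor $\hat\kappa$ is the usual correction of a misspecified likelihood ratio (Kent, 1982), and the reduction to a quadratic form follows Fan et al. (2001). What Theorem 2 adds is that uniqueness of the target, nondegenerate curvature and compactness of the parameter set need not be assumed.

## 3 Examples

### 3.1 Uncorrelated responses

Suppose that $(U,V)$ is independent of $X$ and has Spearman correlation zero. By (2) and Theorem 2, $\eta\equiv0$. With $m=E\{(2U-1)^2(2V-1)^2\}$, we obtain
$$\tau^2=\frac m4,\qquad\sigma^2=\frac{1-3m}{24},\qquad\kappa=\frac{6m}{1-3m}.$$
Independence gives $m=1/9$ and $\kappa=1$, whereas $(M+W)/2$ gives $m=1/5$ and $\kappa=3$.

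Whenever $(2U-1)^2$ and $(2V-1)^2$ are positively correlated, $\kappa>1$. By (5), the uncorrected GLRT then detects a nonexistent covariate effect with probability tending to one. The corrected test keeps its level.

### 3.2 The Plackett family

Like the Frank family, the Plackett family runs from $W$ through $\Pi$ to $M$, is radially symmetric, and has smooth positive densities on the closed square. These are
$$c(u,v;\theta)=\frac{\theta\{1+(\theta-1)(u+v-2uv)\}}{[\theta^2(u-v)^2+2\theta\{u(1-u)+v(1-v)\}+(1-u-v)^2]^{3/2}},\qquad\theta>0.\tag{6}$$
The shared properties are not enough for concavity.

**Theorem 5.** *There is a copula under which the expected Plackett log-likelihood has two global maximizers, with a strictly smaller value between them. Hence the Plackett family has no concave link.*

Empirical copulas converge weakly, so the Plackett pseudo-likelihood of a sample from this copula is almost surely not unimodal for large $n$. Theorem 3 therefore has no Plackett analogue either.

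## 4 Conclusion

No standard copula family has a link that makes every log density concave. Once uniformity of the margins is used, the answer depends on the family. The Gaussian and Frank families have concave links, and the Plackett family does not. The Frank calibration function is thus a well-defined summary of any conditional copula that avoids the Fréchet bounds, and covariate effects can be tested through it without trusting the family.

We have not determined whether the Clayton, Gumbel and Student expected log-likelihoods are unimodal under every copula. The smallest sample size valid in Theorem 3(i) also remains open.

## References

Acar, E. F., Craiu, R. V. and Yao, F. (2011). Dependence calibration in conditional copulas: a nonparametric approach. *Biometrics* 67, 445–453.

Acar, E. F., Craiu, R. V. and Yao, F. (2012). Statistical testing for conditional copulas. arXiv:1204.6644. A later version appeared in *Electron. J. Statist.* 7 (2013), 2822–2850. We refer to the preprint.

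Chen, X. and Fan, Y. (2005). Pseudo-likelihood ratio tests for semiparametric multivariate copula model selection. *Canad. J. Statist.* 33, 389–414.

Fan, J., Heckman, N. E. and Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* 90, 141–150.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* 29, 153–193.

Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika* 82, 543–552.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika* 69, 19–27.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

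Meeuwissen, A. M. H. and Bedford, T. (1997). Minimally informative distributions with given rank correlation for use in uncertainty analysis. *J. Stat. Comput. Simul.* 57, 143–174.

Muia, M. N. (2026). Uniform asymptotic theory for local likelihood estimation of covariate-dependent copula parameters. arXiv:2601.01345.

Pham, Y.-A. T., Huynh, T. U. and Pal, N. (2025). Some results on point estimation of the association parameter of a bivariate Frank copula. arXiv:2506.23110.

Sei, T. and Yano, K. (2024). Minimum information dependence modeling. *Bernoulli* 30, 2623–2643.

Starr, S. (2009). Thermodynamic limit for the Mallows model on $S_n$. *J. Math. Phys.* 50, 095208.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

## A Regularity Conditions and Technical Proofs

The following conditions are used only in Theorem 4.

- **(A1)** The support $\mathcal X$ is a compact interval, on which $X$ has a positive Lipschitz density $f$.
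- **(A2)** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $K'$ has bounded variation.
- **(A3)** The functions $\sigma^2$ and $\tau^2$ are Lipschitz, and $\tau^2\not\equiv0$.
- **(A4)** $h\to0$ and $nh^2/\ln^3n\to\infty$.

The Epanechnikov kernel satisfies (A2). Under $H_0$, condition (A3) is automatic in the Frank model. When $C_x$ does not depend on $x$, it says only that the score is not almost surely zero.

We first record some facts about the Frank density. With $k=\theta/4$, $\bar u=2u-1$ and $\bar v=2v-1$, it can be written
$$c(u,v;\theta)=\frac{k\coth k}{\cosh^2(k\bar u)\cosh^2(k\bar v)\{1-\coth k\,\tanh(k\bar u)\tanh(k\bar v)\}^2}.\tag{A.1}$$
An equivalent hyperbolic form appears in Starr (2009). It shows that $\ell$ is smooth on $\mathbb R\times[0,1]^2$ and that
$$\ell(-\theta,u,v)=\ell(\theta,u,1-v),\qquad\ell(\theta,1-u,1-v)=\ell(\theta,u,v).\tag{A.2}$$

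For $\theta>0$ put $q=1-e^{-\theta}$. If $u\le v$, then
$$q-(1-e^{-\theta u})(1-e^{-\theta v})=qe^{-\theta u}+(1-e^{-\theta u})(e^{-\theta v}-e^{-\theta})\ge qe^{-\theta u}.$$
Hence $c\le(\theta/q)e^{-\theta|u-v|}$. Since $\theta/q\le1+\theta$, the symmetry (A.2) gives, for all real $\theta$,
$$\ell(\theta,u,v)\le\ln(1+|\theta|)-\theta_+|u-v|-\theta_-|1-u-v|.\tag{A.3}$$
On the diagonal, for $\theta>0$,
$$\ell(\theta,u,u)=\ln(\theta q)-2\ln D,\qquad D=2-e^{-\theta u}-e^{-\theta(1-u)}.\tag{A.4}$$

Finally, let $\gamma(\theta)=-\{\ln(\theta/q)\}''=\theta^{-2}-\{2\sinh(\theta/2)\}^{-2}$. Then $a_\theta(0)=a_\theta(1)=-\gamma(\theta)$, and
$$\frac1{12+\theta^2}\le\gamma(\theta)\le\frac2{12+\theta^2}.\tag{A.5}$$
The lower bound follows from $4\sinh^2(\theta/2)\ge\theta^2+\theta^4/12$. The upper bound follows from $\gamma\le\theta^{-2}$ together with the partial fraction expansion
$$\gamma(\theta)=\sum_{j\ge1}\frac{2(4\pi^2j^2-\theta^2)}{(4\pi^2j^2+\theta^2)^2}\le\frac1{12}.$$

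Theorems 2 and 3 rest on Lemmas 1–3. All lemmas are proved in the last part of this appendix.

**Lemma 1.** *For all $u,v\in[0,1]$, the function $F(\theta)=\frac12\{\ell(\theta,u,u)+\ell(\theta,v,v)\}-\ell(\theta,u,v)$ is convex on $(0,\infty)$.*

**Lemma 2.** *For $\theta\ge0$, $\int_0^1a_\theta(u)\,du\le-1/\{15(12+\theta^2)\}$.*

**Lemma 3.** *Let $u\in[0,1]$. Then $a_\theta(u)<0$ for $\theta\ge10$, and $\partial_u^2a_\theta(u)\le43$ for $\theta\ge0$.*

For Theorem 4, let $\delta_n=\{\ln n/(nh)\}^{1/2}$ and $\varepsilon_i=\ell_1\{\eta(X_i),U_i,V_i\}$. Under $H_0$ the $\varepsilon_i$ are bounded, and $E(\varepsilon_i\mid X_i)=0$. There is also a bounded vector $\beta(x)$ such that $\beta(x)^Tz\{(y-x)/h\}=\eta(y)$ for all $y$. Define
$$S(x)=\frac1n\sum_iK_h(X_i-x)\varepsilon_iz_i,\qquad\hat A(x)=-\frac1n\sum_iK_h(X_i-x)\ell_2\{\eta(X_i),U_i,V_i\}z_iz_i^T,$$
and $A=E\hat A$. Let $w(x,y)$ be the first coordinate of $A(x)^{-1}z\{(y-x)/h\}K_h(y-x)$, and put
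$$\Omega(x,y)=\frac12\Big\{w(x,y)+w(y,x)-\int_{\mathcal X}w(t,x)w(t,y)\sigma^2(t)f(t)\,dt\Big\}.$$

**Lemma 4.** *Assume $H_0$ and (A1)–(A4). There is a constant $B$ such that, with probability tending to one, every $\mathcal L(\cdot,x)$ has a unique global maximizer $\hat\beta(x)$, and $|\hat\beta(x)-\beta(x)|\le B|S(x)|$. With probability tending to one the null fit $\tilde\eta$ is also unique. It is $\sqrt n$-consistent, and its log-likelihood exceeds that of $\eta$ by $O_p(1)$.*

**Lemma 5.** *Under the same assumptions,*
$$\lambda_n(h)=\frac1n\sum_{i,j}\varepsilon_i\varepsilon_j\Omega(X_i,X_j)+O_p(1+n\delta_n^3).$$

**Proof of Theorem 1.** Label the limits so that $C_\pm$ corresponds to $t\to\pm\infty$. Suppose that $\ell(s',u,v)<\ell(s,u,v)$ for some $s<s'$ at an interior point $(u,v)$. By continuity this holds with a fixed gap on a small open neighbourhood. Concavity then gives $\ell(t,\cdot,\cdot)\to-\infty$ uniformly on that neighbourhood as $t\to\infty$. By the portmanteau theorem, the neighbourhood has $C_+$-measure zero.

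Thus $\ell(\cdot,u,v)$ is nondecreasing at every point of $(0,1)^2$ in the support of $C_+$. In the same way it is nonincreasing on the support of $C_-$. At a common point it would be constant, contrary to (1). $\square$

**Proof of Theorem 2.** For $\theta>0$, inequality (3) is Lemma 1. It extends to $\theta=0$ by continuity and to $\theta<0$ by (A.2). Equality holds on $v=u$ when $\theta\ge0$, and on $v=1-u$ when $\theta\le0$. Integrating (3) against $C$ and applying Lemma 2 gives (4).

If $C\notin\{M,W\}$, then $E|U-V|>0$ and $E|1-U-V|>0$. By (A.3), $L_C(\theta)\to-\infty$ as $|\theta|\to\infty$, so strict concavity gives exactly one stationary point. By (A.4), $L_M(\theta)\ge\ln(\theta q/4)\to\infty$ as $\theta\to\infty$. A concave function that is unbounded above has no stationary point. The case of $W$ follows from (A.2). $\square$

**Proof of Theorem 3.** (i) Put $N=n+1\ge101$. By (3), the second derivative is at most $\sum_{i=1}^na_\theta(i/N)$. This bound is even in $\theta$, and by Lemma 3 it is negative for $\theta\ge10$.

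Let $0\le\theta\le10$. The trapezoidal sum of mesh $1/N$ exceeds $\int a_\theta$ by at most $\sup_u\partial_u^2a_\theta(u)/(12N^2)$. Lemmas 2 and 3 and (A.5) therefore give
$$\frac1N\sum_{i=1}^na_\theta(i/N)\le\int_0^1a_\theta+\frac{43}{12N^2}+\frac{\gamma(\theta)}N\le\frac1{12+\theta^2}\Big(-\frac1{15}+\frac{112\cdot43}{12\cdot101^2}+\frac2{101}\Big)<0.$$
If $\pi$ is neither increasing nor decreasing, (A.3) shows that the maximum is attained.

(ii) By (3) and Lemma 3, it suffices to show that $\sum_ia_\theta(U_i)$ and $\sum_ia_\theta(V_i)$ are negative for $|\theta|\le10$. On that range $\int a_\theta\le-1/1680$, and $|\partial_ua_\theta|\le B_0$ for an absolute constant $B_0$. After integration by parts, it is enough that both empirical margins lie at Kolmogorov distance less than $\epsilon=1/(1680B_0)$ from the uniform law. Each margin fails to do so with probability at most $2e^{-2n\epsilon^2}$ (Massart, 1990). $\square$

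**Proof of Theorem 4.** Existence and uniqueness are part of Lemma 4. By (A4), the remainder in Lemma 5 is $o_p(h^{-1/2})$.

The kernel $\Omega$ is $O(h^{-1})$ and vanishes for $|x-y|>2h$. At distance at least $h$ from the ends of $\mathcal X$,
$$A(x)=\sigma^2(x)f(x)\int Kzz^T+O(h),$$
and the matrix $\int Kzz^T$ is diagonal with first entry 1. Hence, for $x$ at distance at least $3h$ from the ends,
$$\Omega(x,y)=\frac{\bar K\{(y-x)/h\}}{h\,\sigma^2(x)f(x)}+O(1).$$
The terms with $i=j$ in Lemma 5 thus have total mean $\mu_n+O(1)$ and variance $O(n^{-1}h^{-2})=o(1)$.

The remaining terms equal $2n^{-1}\sum_{i<j}\Omega_{ij}$, where $\Omega_{ij}=\varepsilon_i\varepsilon_j\Omega(X_i,X_j)$ is a symmetric degenerate kernel. Let $G_{12}$ be the conditional mean of $\Omega_{13}\Omega_{23}$ given the first two observations. Theorem 1 of Hall (1984) states that $\sum_{i<j}\Omega_{ij}$ is asymptotically $N(0,\frac12n^2E\Omega_{12}^2)$ provided that
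$$(EG_{12}^2+n^{-1}E\Omega_{12}^4)/(E\Omega_{12}^2)^2\to0.$$
Here $E\Omega_{12}^2=\nu_n/2+O(1)$, which is of exact order $h^{-1}$. Also $EG_{12}^2=O(h^{-1})$ and $E\Omega_{12}^4=O(h^{-3})$. This proves (5).

In the two special cases $\kappa$ is a positive constant. Lemma 4 and the smoothness of $\ell$ give $\hat\kappa-\kappa=O_p(n^{-1/2})$. Replacing $\kappa$ by $\hat\kappa$ therefore changes $\lambda_n(h)/\kappa$ by $O_p(n^{-1/2}h^{-1})=o_p(h^{-1/2})$. With $d_n=r_K\bar K(0)|\mathcal X|/h$, (5) becomes
$$(2d_n)^{-1/2}\{r_K\lambda_n(h)/\hat\kappa-d_n\}\xrightarrow{\mathcal L}N(0,1).$$
A $\chi^2_{d_n}$ variable has the same standardized limit. $\square$

**Proof of Theorem 5.** In this proof $\ell$ and $L_C$ refer to (6) and are regarded as functions of $\theta$. The function $\ell$ is continuous on $(0,\infty)\times[0,1]^2$.

Take finitely many disjoint intervals, and obtain $V$ from a uniform $U$ by exchanging the two halves of each interval by translation. Call the law of $(U,V)$ a *swap*. Under any swap, $U+V$ has density at most 1. For $\theta\le1$, (6) gives $\ell\le\ln\theta-3\ln|1-u-v|$. So for all swaps and their mixtures,
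$$L_C(\theta)\le\ln\theta+6,\qquad\theta\le1.\tag{A.6}$$

Let $L_0$ correspond to the swap of the single interval $[1/3,2/3]$. Write $m=\theta-1$ and $s=u+v-2uv$, and let $m\to\infty$. On the swapped part $|u-v|=1/6$, and uniformly there
$$\ell=-\ln m+\ln(s/|u-v|^3)+O(1/m).$$
On the diagonal $s=2u(1-u)$, and
$$\ell=\tfrac12\ln m-\tfrac12\ln(8s)+\varphi(ms)+\ln(1+1/m),\qquad\varphi(y)=\ln\Big(1+\frac1y\Big)-\frac32\ln\Big(1+\frac1{2y}\Big).$$
We have $\varphi(y)=1/(4y)+O(y^{-2})$ for $y\ge1$, and $\varphi(y)=O(1+|\ln y|)$ for $y\le1$. Hence $\int_0^{1/3}\varphi(ms)\,du=(\ln m)/(8m)+O(1/m)$, and the same holds on $[2/3,1]$. The diagonal part has mass $2/3$, so the leading multiples of $\ln m$ cancel:
$$L_0(\theta)=\text{const}+\frac{\ln m}{4m}+O(1/m).$$
Thus $L_0$ approaches a finite limit from above. We can therefore fix $1<\theta_0<\theta_1$ with
$$L_0(\theta_0)>\sup_{\theta\ge\theta_1}L_0(\theta).\tag{A.7}$$
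By (A.6) and continuity, a single constant $B_1$ bounds $L_C$ from above on $(0,\theta_1]$ for all mixtures of swaps.

The diagonal expansion also shows that $L_M(\theta)\to\infty$. Choose $\epsilon\in(0,1)$ so small that $(1-\epsilon)L_0+\epsilon L_M$ is larger at $\theta_0$ than at $\theta_1$. Then choose $\theta_2>\theta_1$ at which this function exceeds $B_1$.

Let $L_N$ correspond to the swap of $N$ equal intervals covering $[0,1]$. Since $L_N\to L_M$ pointwise, we can fix $N$ so that both inequalities persist with $L_N$ in place of $L_M$. For $\theta\ge1$ we have $c\le\theta^{-1}|u-v|^{-3}$, so $L_N(\theta)\to-\infty$ as $\theta\to\infty$.

For $0<t<1$, put $L^t=(1-t)L_0+tL_N$. This is the expected log-likelihood under a copula, and it tends to $-\infty$ at both ends of $(0,\infty)$. The function
$$t\mapsto\max_{\theta\le\theta_1}L^t(\theta)-\max_{\theta\ge\theta_1}L^t(\theta)$$
is continuous, being a difference of finite convex functions. It is positive for small $t$ by (A.7), and it is negative at $t=\epsilon$. It therefore vanishes at some $t\in(0,\epsilon)$. By linearity $L^t(\theta_0)>L^t(\theta_1)$, so $L^t$ has a global maximizer on each side of $\theta_1$ and a smaller value at $\theta_1$. $\square$

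### Additional Technical Details

**Proof of Lemma 1.** The plan is to write $F''$ as a quadratic form in three first derivatives and to show that this form is positive semidefinite.

Let $u<v$ and $\theta>0$. Define $\omega>0$ and $\xi_1<\xi_2$ by
$$\tanh^2\omega=\tanh k,\qquad\tanh\omega\tanh\xi_1=\tanh(k\bar u),\qquad\tanh\omega\tanh\xi_2=\tanh(k\bar v).$$
Then $|\xi_i|\le\omega$. With $d=\xi_2-\xi_1$, formula (A.1) gives
$$e^F=\frac{(1-\tanh\xi_1\tanh\xi_2)^2}{(1-\tanh^2\xi_1)(1-\tanh^2\xi_2)}=\cosh^2d.$$
Let primes denote derivatives in $\theta$. Then $F''=4\mathcal Q\tanh d$, where
$$\mathcal Q=\frac{(\xi_2'-\xi_1')^2}{\sinh2d}+\frac{\xi_2''-\xi_1''}2.$$

*Step 1: eliminating the second derivatives.* The definitions are equivalent to
$$\ln\cosh2\omega=\theta/2,\qquad\ln\cosh(\omega+\xi_1)-\ln\cosh(\omega-\xi_1)=\theta(u-\tfrac12),$$
together with the same relation for $\xi_2$ and $v$. The right sides are linear in $\theta$. Differentiating the first relation twice gives $\omega''=-2\omega'^2/(\cosh2\omega\sinh2\omega)$. For $\xi=\xi_i$ and $t_\pm=\tanh(\omega\pm\xi)$, the second gives
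$$(t_++t_-)\xi''=-(t_+-t_-)\omega''+(t_+^2-t_-^2)(\omega'^2+\xi'^2)-2(2-t_+^2-t_-^2)\omega'\xi'.$$
Put $R=\cosh2\omega$ and $\rho=R^2-1$. The addition formulas yield
$$t_++t_-=\frac{2\sinh2\omega}{R+\cosh2\xi},\qquad t_+-t_-=\frac{2\sinh2\xi}{R+\cosh2\xi},\qquad2-t_+^2-t_-^2=\frac{4(1+R\cosh2\xi)}{(R+\cosh2\xi)^2}.$$
Set $y_i=\xi_i'$, $y_3=\omega'/\sinh2\omega$, and
$$A_i=\frac{\sinh2\xi_i}{R+\cosh2\xi_i},\qquad B_i=\frac{1+R\cosh2\xi_i}{R+\cosh2\xi_i},\qquad i=1,2.$$
Substitution gives
$$\tfrac12\xi_i''=A_iy_i^2-2B_iy_iy_3+(\rho A_i+R^{-1}\sinh2\xi_i)y_3^2.$$
Write $P=\cosh(\xi_1+\xi_2)$, $Q=\cosh d$ and $s=\sinh d>0$. Then $\sinh2d=2Qs$ and $\sinh2\xi_2-\sinh2\xi_1=2Ps$. Therefore $\mathcal Q=y^T\Sigma y$, where
$$\Sigma=\begin{pmatrix}\frac1{2Qs}-A_1&-\frac1{2Qs}&B_1\\[2pt]-\frac1{2Qs}&\frac1{2Qs}+A_2&-B_2\\[2pt]B_1&-B_2&\rho(A_2-A_1)+\frac{2Ps}R\end{pmatrix}.$$

*Step 2: $\Sigma$ is positive semidefinite.* Since $|\xi_1+\xi_2|+d=2\max_i|\xi_i|\le2\omega$, we have
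$$R\ge PQ\ge Q.\tag{A.8}$$
Let
$$N=(R+\cosh2\xi_1)(R+\cosh2\xi_2)=P^2+Q^2+R^2+2PQR-1.$$
Direct calculation gives $B_i^2=1+\rho A_i^2$ and
$$A_2-A_1=\frac{2s(Q+PR)}N,\qquad A_1A_2=\frac{P^2-Q^2}N,\qquad B_2-B_1=\frac{2\rho s\sinh(\xi_1+\xi_2)}N.$$
The upper left $2\times2$ block of $\Sigma$ has positive trace. By (A.8), its determinant satisfies
$$\Delta=\frac{A_2-A_1}{2Qs}-A_1A_2=\frac{1+Q^2+P(R-PQ)/Q}N>0.$$
The block is therefore positive definite, and it remains to show that $\det\Sigma\ge0$.

Expanding along the last row and column,
$$\det\Sigma=\Big\{\rho(A_2-A_1)+\frac{2Ps}R\Big\}\Delta-\frac{(B_2-B_1)^2}{2Qs}-(A_2B_1^2-A_1B_2^2).$$
Here $A_2B_1^2-A_1B_2^2=(A_2-A_1)(1-\rho A_1A_2)$. Moreover $(Q+PR)^2-\rho(P^2-1)=N$, so that
$$\rho(A_2-A_1)^2-(B_2-B_1)^2=4\rho s^2/N.$$
Consequently,
$$\begin{aligned}\det\Sigma&=\frac{2\rho s}{QN}-(A_2-A_1)+\frac{2Ps}R\Delta\\&=\frac{2s}{NQR}\big(R^3-R-RQ^2-PQR^2+PQ+PQ^3+P^2R-P^3Q\big)\\&=\frac{2s}{NQR}(R-PQ)(R^2-Q^2+P^2-1).\end{aligned}$$
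Both factors in parentheses are nonnegative by (A.8). Hence $F''\ge0$. $\square$

**Proof of Lemma 2.** By continuity we may take $\theta>0$. Put $T(\theta)=\{\theta L_M(\theta)\}'$. Then $L_M(\theta)=\int_0^1T(\theta s)\,ds$, and
$$\int_0^1a_\theta=L_M''(\theta)=\int_0^1s^2T''(\theta s)\,ds.$$
It is therefore enough to prove that $T''(\theta)\le-1/\{5(12+\theta^2)\}$.

By (A.4),
$$\theta L_M(\theta)=\theta\ln(\theta q)-2\int_0^\theta\ln(2-e^{-s}-e^{s-\theta})\,ds.$$
Differentiating, and using the symmetry $s\leftrightarrow\theta-s$, gives
$$T=1+\ln\frac\theta q+\frac\theta q-2\int_0^\theta\frac{ds}{2-e^{-s}-e^{s-\theta}}.$$
The substitution $y=1-e^{-s}$ turns the integral into $\int_0^q(q-y^2)^{-1}dy=\sum_{j\ge0}q^j/(2j+1)$. Also $\theta/q=\sum_{j\ge0}q^j/(j+1)$. Thus
$$T''=-\gamma+J'',\qquad J=-\sum_{j\ge0}\frac{q^j}{(j+1)(2j+1)}.$$

Applying $d/d\theta=(1-q)\,d/dq$ twice gives $e^\theta J''=\sum_{m\ge0}c_mq^m$, where
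$$c_{j-1}=\frac{j(2j^2+2j-1)}{(j+1)(j+2)(2j+1)(2j+3)}\le\frac j{2(j+2)^2}\le\frac1{2(j+4)}.$$
In particular $c_0=1/30$ and $c_1=11/210<1/19$.

Let $H_m$ be the $m$th harmonic number, and put
$$e_m=\frac1{19}+\frac{H_{m-1}}{10}-\frac m{2(m+5)}.$$
The difference $e_{m+1}-e_m$ has the sign of $m^2-14m+30$. So the minimum of $e_m$ over $m\ge2$ is attained at $m=2$ or $m=12$. Both values are positive, the second because $H_{11}>3.01$. Hence $mc_m\le1/19+H_{m-1}/10$ for all $m\ge1$. Since $\sum_{m\ge1}q^m/m=\theta$ and $\sum_{m\ge1}2H_{m-1}q^m/m=\theta^2$, we obtain
$$e^\theta J''\le\frac1{30}+\frac\theta{19}+\frac{\theta^2}{20}.$$

Bounding $e^\theta$ below by its Taylor polynomial of degree five,
$$\begin{aligned}\frac45e^\theta&-(12+\theta^2)\Big(\frac1{30}+\frac\theta{19}+\frac{\theta^2}{20}\Big)\ge\frac25+\frac{16\theta}{95}-\frac{7\theta^2}{30}+\frac{23\theta^3}{285}-\frac{\theta^4}{60}+\frac{\theta^5}{150}\\&\ge\frac\theta6\Big(1-\frac{3\theta}5\Big)^2+\frac{\theta^3}{96}\Big(1-\frac{4\theta}5\Big)^2+\Big(\frac25-\frac{\theta^2}{30}+\frac{\theta^3}{100}\Big).\end{aligned}$$
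The last bracket is positive when $\theta^2\le12$ and when $\theta\ge10/3$, hence for all $\theta>0$. So $J''\le4/\{5(12+\theta^2)\}$, and (A.5) completes the proof. $\square$

**Proof of Lemma 3.** Put $s=\theta u$ and $t=\theta(1-u)$. By (A.4) and the concavity of $\ln q$,
$$\theta^2a_\theta(u)\le-1+2\Big\{\frac{s^2e^{-s}+t^2e^{-t}}D+\Big(\frac{se^{-s}+te^{-t}}D\Big)^2\Big\}.$$
If $\theta\ge10$, we may assume by symmetry that $t\ge5$. Then $D\ge1.99-e^{-s}$, $te^{-t}<0.034$ and $t^2e^{-t}<0.17$. On $s\ge0$, the function $(s^2+0.4)e^{-s}$ is largest at $1+\sqrt{0.6}$, where it is below $0.61$. Also $(s+0.3)e^{-s}\le e^{-0.7}<0.5$. The two fractions are therefore at most $0.4$ and $0.3$, respectively. This gives $\theta^2a_\theta(u)\le-1+2(0.49)<0$.

For the second claim let $\theta>0$, and put
$$Z=D/\theta=\int_0^ue^{-\theta y}dy+\int_0^{1-u}e^{-\theta y}dy.$$
From (A.4),
$$\partial_u^2\{\ell(\theta,u,u)\}=4Z^{-2}\{e^{-\theta u}+e^{-\theta(1-u)}-2e^{-\theta}\}.$$
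Let $m=-(\ln Z)'$ and $\varsigma=(\ln Z)''$, with derivatives taken in $\theta$. These are the mean and variance of a mixture of two exponential laws truncated to $[0,u]$ and $[0,1-u]$. Hence $0\le m\le\min(1/2,1/\theta)$ and $\varsigma\ge0$.

For $r\in[0,1]$,
$$(e^{-\theta r}Z^{-2})''=e^{-\theta r}Z^{-2}\{(r-2m)^2-2\varsigma\},$$
and
$$e^{-\theta r}(r-2m)^2\le\max(r^2e^{-\theta r},4m^2)\le\min(1,4/\theta^2).$$
Sum the identity over $r=u,\,1-u,\,1$ with weights $4,4,-8$. The terms in $\varsigma$ have a nonpositive total, and the other term with $r=1$ is nonpositive. Since $Z\ge q/\theta$,
$$\partial_u^2a_\theta(u)\le\frac{8\min(\theta^2,4)}{q^2}\le\frac{32}{(1-e^{-2})^2}<43.$$
The case $\theta=0$ follows by continuity. $\square$

**Proof of Lemma 4.** We begin with two empirical process bounds. For a bounded function $G$ of $(X,U,V)$, define the signed measure
$$Z_G(I)=\frac1n\sum_iG(X_i,U_i,V_i)1\{X_i\in I\}-E[G\,1\{X\in I\}].$$
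The supremum of $|Z_G(I)|$ over intervals of length at most $2h$ is $O_p(h\delta_n)$. For $G\ge0$, this follows from Bernstein's inequality for intervals with endpoints on a grid of mesh $1/n$, a union bound, and monotonicity. A general $G$ is split into its positive and negative parts.

For functions on $\mathcal X$, let $\|\phi\|=\sup|\phi|+h\,\mathrm{Lip}(\phi)$. This norm is submultiplicative. For $\psi(t)=t^jK(t)$, integration by parts gives
$$\Big\|\int h^{-1}\psi\Big(\frac{y-\cdot}h\Big)dZ_G(y)\Big\|=O_p(\delta_n),\qquad\sup_{\|\phi\|\le1}\Big|\int\phi\,dZ_G\Big|=O_p(\delta_n).\tag{A.9}$$
The first bound uses the bounded variation of $\psi$ and $\psi'$. The second is obtained by cutting $\mathcal X$ into $O(1/h)$ intervals of length at most $h$.

Let $\Phi$ be continuous. By (A.9) and uniform approximation by polynomials, the average
$$\frac1n\sum_iK_h(X_i-x)\,\Phi\{\beta,(X_i-x)/h,U_i,V_i\}\tag{A.10}$$
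differs from its mean by $o_p(1)$, uniformly in $x$ and in $\beta$ in a compact set. By (A1) and (A2), for small $h$ the eigenvalues of $E\{K_h(X_1-x)z_1z_1^T\}$ are bounded away from zero and infinity, uniformly on $\mathcal X$.

Consider the copulas $C$ for which $L_C'(\theta)=0$ for some $|\theta|\le\sup|\eta|$. They form a weakly compact set, which by Theorem 2 contains neither $M$ nor $W$. Hence $E(|U-V|\mid X=x)$ and $E(|1-U-V|\mid X=x)$ are bounded away from zero.

Apply (A.10) on $|\beta|=1$ with
$$\Phi=\{\beta^Tz(t)\}_+|u-v|+\{\beta^Tz(t)\}_-|1-u-v|.$$
Its mean is bounded away from zero. By homogeneity and (A.3), there are constants $b_1,b_2>0$ such that, with probability tending to one,
$$\mathcal L(\beta,x)\le b_1\ln(1+2|\beta|)-b_2|\beta|\qquad\text{for all }\beta\text{ and }x.$$
Since $\mathcal L(0,x)=0$, global maximizers exist and lie in a fixed ball. We enlarge the ball to contain every $\beta(x)$.

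On this ball, (4) and (A.10) with $\Phi=\ell_2\{\beta^Tz(t),u,v\}z(t)z(t)^T$ show that the Hessian of $\mathcal L(\cdot,x)$ is at most $-b_3I$, for a constant $b_3>0$, with probability tending to one. The maximizer is then unique. The gradient at $\beta(x)$ is $S(x)$, so $|\hat\beta(x)-\beta(x)|\le|S(x)|/b_3$.

The same argument applies to the null fit, with unit weights, regressors $z(X_i)$ and the ordinary uniform law of large numbers. Its average score $\bar S$ at $\eta$ is $O_p(n^{-1/2})$. Strong concavity bounds the estimation error by a multiple of $|\bar S|$, and the gain in log-likelihood by a multiple of $n|\bar S|^2$. $\square$

**Proof of Lemma 5.** By (A.9), $\|S\|$ and $\|\hat A-A\|$ are $O_p(\delta_n)$. We also have $\|A\|=O(1)$. By (4), the eigenvalues of $A(x)$ are bounded away from zero, so $\|A^{-1}\|=O(1)$.

Put $b=\hat\beta-\beta$. Lemma 4 gives $\sup|b|=O_p(\delta_n)$. The likelihood equation reads
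$$b=A^{-1}\{S-(\hat A-A)b+\Gamma(\cdot,b)\},\tag{A.11}$$
where $\Gamma(x,b)=\nabla\mathcal L\{\beta(x)+b,x\}-S(x)+\hat A(x)b$ is a second-order Taylor remainder.

The derivatives of $\ell$ are bounded on compact sets, $K$ is Lipschitz, and the windows contain $O_p(nh)$ observations uniformly. Hence, uniformly for $|b|,|b^*|\le r\le1$,
$$|\Gamma(x,b)|\le O_p(1)r^2,\qquad|\Gamma(x,b)-\Gamma(x^*,b^*)|\le O_p(1)\{r|b-b^*|+r^2|x-x^*|/h\}.$$
Subtracting (A.11) at two points gives
$$|b(x)-b(x^*)|\le O_p(\delta_n)\{|x-x^*|/h+|b(x)-b(x^*)|\},$$
so $\|b\|=O_p(\delta_n)$. Returning to (A.11), we find $\|b-A^{-1}S\|=O_p(\delta_n^2)$.

The first coordinate of $A^{-1}S$ is $\alpha(x)=n^{-1}\sum_iw(x,X_i)\varepsilon_i$. Thus
$$\|\alpha\|=O_p(\delta_n),\qquad\|\hat\eta_h-\eta-\alpha\|=O_p(\delta_n^2).$$
Taylor's formula and the last assertion of Lemma 4 now give
$$\lambda_n(h)=\sum_j\varepsilon_j(\hat\eta_h-\eta)(X_j)+\frac12\sum_j\ell_2\{\eta(X_j),U_j,V_j\}\alpha^2(X_j)+O_p(1+n\delta_n^3).$$
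The second bound in (A.9) is uniform in $\phi$, so it applies to random functions. Use it with $G=\ell_1\{\eta(X),U,V\}$ and $\phi=\hat\eta_h-\eta-\alpha$, and then with $G=\ell_2\{\eta(X),U,V\}$ and $\phi=\alpha^2$. This yields
$$\lambda_n(h)=\sum_j\varepsilon_j\alpha(X_j)-\frac n2\int_{\mathcal X}\alpha^2\sigma^2f+O_p(1+n\delta_n^3).$$
Substituting the expression for $\alpha$ gives the stated quadratic form. $\square$
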